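# How Slowly Can PENDANTSS Converge? Worst-Case Rates for Norm-Ratio Blind Deconvolution with Detrending

Claude

*Autonomous unpublished manuscript*

**Abstract.** PENDANTSS is known to converge to a critical point, with no explicit rate. We determine how good a rate can be guaranteed. We consider box and simplex constraints, a zero-padded FIR high-pass filter with invertible matrix, and a smoothed $\ell_p/\ell_q$ penalty with rational $p$ and integer $q$. For any such hyperparameters and all large kernel lengths $L$, some observation of length polynomial in $L$ makes the iterates approach a strict local minimizer like $k^{-\epsilon}$, with $\epsilon\le 2^{-cL^{1/3}}$. This happens for an open set of initializations. We also prove a matching guarantee. Consider limits that determine their kernel and have at most $K$ signal samples not actively held at a bound. For large $K$ and $L\ge CK^4$, the worst exponent over observations, signal lengths and penalty weights is $L^{-\Theta(K)}$. The slow observations are designed, and are not claimed to be typical.

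## I. Introduction and background

A peak signal recorded over a drifting baseline can be modeled as
$$y=\bar\pi*\bar s+\text{trend}+\text{noise},$$
with sparse spikes $\bar s$ and a short unknown kernel $\bar\pi$. PENDANTSS, due to Zheng, Chouzenoux and Duval [1], filters out the trend and promotes sparsity with the SPOQ norm ratio [2], which generalizes SOOT [3]. It then alternates trust-region forward-backward steps on the spikes and the kernel. Its convergence theorem rests on the Kurdyka–Łojasiewicz (KL) inequality. Rates for such schemes follow from the KL exponent [4], [5]. To our knowledge, that exponent has not been bounded for this objective.

Neighboring problems suggest a mild answer. The exponent is $1/2$, giving linear convergence, for least squares with several piecewise quadratic penalties [6] and for noiseless $\ell_1/\ell_2$ minimization [7]. Gradient descent converges linearly for blind deconvolution under a random subspace model [8]. At the global minimizers of matrix factorization, the worst exponent is $3/4$ for two factors [9], and $1-1/(2m)$ for $m$ factors [10]. None of these values deteriorates with the matrix or signal dimensions.

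General polynomials behave much worse. Chains of equations $x_{j+1}=x_j^d$ produce minima whose flatness is exponential in the dimension [11]. Upper bounds of exponential type are known for polynomials [12], Nash functions [13] and Pfaffian functions [14]. Such chains do not transfer directly to PENDANTSS. Only $y$ can be chosen, the nonlinearity of the data term is a single convolution, and the non-polynomial penalty acts on every spike.

The contributions are (i) observations for which the objective nevertheless contains such a chain exactly, forcing extremely slow convergence (Section III-A), and (ii) a rate guarantee of the same order (Section III-B). Section II lists the assumptions. Proofs are in the supplementary material.

## II. Problem formulation

### A. Objective and standing assumptions

Let $L=2W+1\ge3$. The signal is $s\in\mathbb R^N$ and the kernel is $\pi=(\pi_a)_{|a|\le W}$. We set $(\pi*s)_i=\sum_a\pi_as_{i-a}$ for $1\le i\le N$, with zero padding. As in the experiments of [1], $z=(s,\pi)$ lies in
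$$\mathcal C=[0,M]^N\times\{\pi\ge0:\ \mathbf 1^\top\pi=1\}.$$
The objective is $\Omega=f+\iota_{\mathcal C}$, where $f=\rho+\lambda\Psi$ and
$$\rho(z)=\tfrac12\|H(y-\pi*s)\|^2,\qquad \Psi(s)=\tfrac1p\log A(s)-\tfrac1q\log B(s),$$
$$A(s)=\beta^p+\sum_i\varphi(s_i),\qquad B(s)=\eta^q+\sum_i s_i^q,\qquad \varphi(x)=(x^2+\alpha^2)^{p/2}-\alpha^p .$$
Here $\alpha,\beta,\eta,\lambda,M>0$. Two assumptions hold throughout.

- **Exponents.** We have $p=2p_1/p_2$ with integers $0<p_1<p_2$, and $q\ge2$ is an integer. This covers both choices tested in [1], namely $(1,2)$ and $(0.75,2)$.
- **Filter.** We have $H=(h_{i-j})_{1\le i,j\le N}$ for a fixed finitely supported $h$, and $H$ is invertible for every $N$. An example is the identity minus a centered moving average of length at least three.

The letter $C$ denotes constants depending only on $(p,q,\alpha/M,h)$. Constants hidden in $O$, $\lesssim$ and $\asymp$ may depend on the whole instance and on the run, unless stated otherwise.

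Let $\hat z=(\hat s,\hat\pi)$ be a critical point. Sample $i$ is *free* if $\partial f/\partial s_i(\hat z)=0$. All other samples are held at $0$ or $M$ by a nonzero multiplier. We say that $\hat z$ *determines its kernel* if $\pi\mapsto\pi*\hat s$ is injective on $\mathbb R^L$.

### B. Descent properties

A *run* is an infinite sequence $(z_k)$ generated by [1, Algorithm 1] without its stopping test. As in the analysis of [1], stepsizes stay in a compact subset of $]0,2[$, block Lipschitz constants stay in a compact subset of $]0,+\infty[$, and the inexactness constants are fixed.

Write $\delta_k=\|z_{k+1}-z_k\|$ and $|\partial\Omega|(z)=\operatorname{dist}(0,\partial\Omega(z))$. There are $\mu_1,\mu_2>0$ such that every run satisfies:

- **(D1)** $\Omega(z_{k+1})+\mu_1\delta_k^2\le\Omega(z_k)$ whenever $\delta_k$ is small enough;
- **(D2)** $|\partial\Omega|(z_{k+1})\le\mu_2\delta_k$;
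- **(D3)** $\delta_k^2\le\mu_2\|z_k-\hat z\|$ for every critical point $\hat z$.

These properties are checked in Section S-I. We use nothing else about the algorithm.

## III. Worst-case convergence

### A. Slow runs

**Theorem 1.** *There is a constant $C$ with the following property. Let $n\ge1$ and $d\ge2$ be integers, let $\lambda,\beta,\eta>0$, and set*
$$\nu=2d^{\,n},\qquad R=\lceil (nd)^C\lambda/M^2\rceil .$$
*Assume $L\ge Cn^3d^2$ and $N\ge CRL$. Then there exist $y\in\mathbb R^N$, a strict local minimizer $\hat z$ of $\Omega$, and a nonempty relatively open subset of $\mathcal C$, such that every run started in that subset satisfies*
$$\|s_k-\hat s\|\asymp\|z_k-\hat z\|\asymp k^{-1/(\nu-2)} .$$
*The point $\hat z$ determines its kernel. It has at most $CnR$ free samples and at most $CnR$ nonzero samples.*

With $d=2$, all hyperparameters fixed and $L$ large, the rate exponent is at most $2^{-L^{1/3}/C}$ for a signal length polynomial in $L$.

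The theorem holds for any method obeying (D1)–(D3), with $y$ independent of the method. It therefore cannot be escaped by retuning the stepsizes, the trust region or the metric while these properties are kept. The proof also gives $\delta_k=O(\|s_k-\hat s\|^{\nu-1})$. Hence, on these runs, the test $\|s_{k+1}-s_k\|\le\varepsilon$ of [1] stops with an error at least of order $\varepsilon^{1/(\nu-1)}$.

### B. A matching guarantee

**Theorem 2.** *Every run that converges to a point $\hat z$ satisfies $\|z_k-\hat z\|=O(k^{-1/\nu'})$ with $\nu'=C^{N+L}$. If $\hat z$ determines its kernel and has at most $K\ge1$ free samples, one may take $\nu'=L^{CK}$, whatever $N$ is.*

Let $\epsilon(K,L)$ be the supremum of the exponents $\epsilon$ for which the following holds. For all $N$, $y$ and $\lambda$, every run whose limit determines its kernel and has at most $K$ free samples converges as $O(k^{-\epsilon})$.

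**Corollary.** *There is a constant $C$ such that, for $K\ge C$ and odd $L\ge CK^4$,*
$$L^{-CK}\le\epsilon(K,L)\le L^{-K/C}.$$

These results make [1, Theorem 1] quantitative, and identify the worst case up to the constant in front of $K\log L$. The slow instances in the Corollary use a weight $\lambda$ that is positive but polynomially small in $1/L$. Theorem 1 reaches any $\lambda$ by repeating the spike pattern $R$ times.

### C. Outline of the construction

First, spikes are grouped into cells. Each cell moves along an algebraic arc on which the penalty is constant and has a polynomial gradient.

Second, kernel taps are arranged in trees. Eliminating the kernel, as in variable projection [15], then generates prescribed polynomials of the spikes over controlled denominators. Some of these cancel the gradient of the penalty along the arcs. Others couple the cells through the classical chain $x_{j+1}=x_j^d$ [11].

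Third, a narrow region around the resulting valley is shown to be invariant under the iteration.

## IV. Conclusion and perspectives

Under the assumptions of Section II, no dimension-free rate exponent can be added to the convergence theorem of PENDANTSS. In the regime of the Corollary, the best guaranteed exponent is $L^{-\Theta(K)}$.

The result concerns the worst case. The observations are designed, the minimizers are local, some spikes saturate the upper bound $M$, and the slow initializations lie near the limit. We make no claim about low-noise data or about the particular initialization of [1]. Recursive filters and kernels of bounded length are not covered by the construction.

---

# Supplementary material

## S-I. Descent properties and KL rates

Property (D1) is Lemma 2 of the supplement of [1]. We need it only for small steps, which settles one detail. The trust-region loop tests only the new iterate against the radius. Both iterates pass the test once the radius is reduced by $\delta_k$, and the metric is Lipschitz in the radius. The majorization of [2, Prop. 2] therefore holds up to $O(\delta_k^3)$, which suffices.

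Property (D2) follows from the second inequalities in [1, (17), (19)], since $\nabla f$ is Lipschitz on $\mathcal C$.

For (D3), the first inequality in [1, (17)] gives
$$\|s_{k+1}-s_k\|^2\lesssim-\langle s_{k+1}-s_k,\nabla_sf(z_k)\rangle=-\langle s_{k+1}-\hat s,\nabla_sf(\hat z)\rangle+O(\|z_k-\hat z\|).$$
The first term on the right is nonpositive, because $\hat z$ is critical. Likewise, [1, (19)] gives
$$\|\pi_{k+1}-\pi_k\|^2\lesssim\|z_k-\hat z\|+\|\pi_{k+1}-\pi_k\|\,\|z_k-\hat z\|^{1/2}.$$
Together these prove (D3).

We use the following case of [5, Theorem 4].

**Rate principle.** *Suppose that $z_k\to\hat z$, that (D1) and (D2) hold, and that $|\Omega-\Omega(\hat z)|^{1-1/\nu}\lesssim|\partial\Omega|$ near $\hat z$ in $\mathcal C$ for some $\nu>2$. Then $\|z_k-\hat z\|=O(k^{-1/(\nu-2)})$.*

## S-II. Proof of Theorem 1

Divide $(s,y,\alpha,\beta,\eta)$ by $M$, and $\Omega$ by $M^2\|h\|^2$. This preserves (D1)–(D3), up to the values of $\mu_1,\mu_2$. We may thus assume $M=\|h\|=1$.

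### A. A cell on which the penalty is polynomial to first order

**Lemma 1.** *There are an integer $g\ge2$, a point $e\in\,]0,1[^g$, an analytic arc $\Gamma$ through $e$ parametrized by its first coordinate, and polynomials $Z,Q$ on $\mathbb R^g$, all depending only on $(p,q,\alpha)$, with the following properties. The sums*
$$\sum_l\zeta_l,\qquad\sum_l\zeta_l^2,\qquad\sum_l\zeta_l^q,\qquad\sum_l\varphi(\zeta_l)\tag{1}$$
*are constant for $\zeta\in\Gamma$. Near $e$,*
$$Z(\zeta)\asymp\operatorname{dist}(\zeta,\Gamma)^2,\qquad \sum_l\big(\varphi(\zeta_l)-\varphi(e_l)\big)=Q(\zeta)+O\big(\operatorname{dist}(\zeta,\Gamma)^2\big).$$
*In particular, $Q$ vanishes on $\Gamma$ near $e$.*

*Proof.* Choose $\tau_0>0$ with $\tau_0^{p_2}\in\,]\alpha^2,\alpha^2+1[$. For a small $\delta>0$ and $\tau$ in a small open interval around $\tau_0$, set
$$X_l=\tau+l\delta\quad(0\le l\le p_2),\qquad \Pi=X_0\cdots X_{p_2},\qquad X_{p_2+1}=\tau_0^{p_2+2}/\Pi .$$
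Then $\zeta_l(\tau)=(X_l^{p_2}-\alpha^2)^{1/2}$ lies in $]0,1[$.

Consider the algebra of functions of $\tau$ generated by the $\zeta_l$ and the constants. It contains every $X_l^{p_2}$. By Vandermonde's determinant, the functions $(\tau+l\delta)^{p_2}$, $0\le l\le p_2$, span the polynomials of degree at most $p_2$. So the algebra contains $\tau$ and $\Pi$. It also contains $\Pi^{-p_2}$, a multiple of $X_{p_2+1}^{p_2}$, and hence $\Pi^{-1}=\Pi^{p_2-1}\Pi^{-p_2}$. Thus every $X_l^{\pm1}$ is a polynomial in $\zeta(\tau)$.

Let $\Sigma(\tau)\in\mathbb R^4$ be the vector of the sums (1) at $\zeta(\tau)$. Let $\mathcal V$ be the span of all the derivatives $\Sigma'(\tau)$. Choose $\tau_1,\dots,\tau_i$ such that $\Sigma'(\tau_1),\dots,\Sigma'(\tau_i)$ is a basis of $\mathcal V$. Differences of values of $\Sigma$ lie in $\mathcal V$. The implicit function theorem therefore gives analytic semialgebraic functions $\tau_j(\tau)$, near $\tau_0$, for which $\Sigma(\tau)+\sum_j\Sigma(\tau_j(\tau))$ is constant.

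Let $\Gamma$ be the arc $(\zeta(\tau),\zeta(\tau_1(\tau)),\dots,\zeta(\tau_i(\tau)))$. Its first coordinate has positive derivative, and the sums (1) are constant on it.

The arc is semialgebraic, so all but finitely many of its points are nonsingular points of its Zariski closure [16, Ch. 3]. Let $e$ be one of them. Near $e$, the arc is cut out by $g-1$ polynomials with independent gradients. Let $Z$ be the sum of their squares.

Finally, fix a coordinate $l$ and let $X=(\zeta_l^2+\alpha^2)^{1/p_2}$. Choose polynomials $Y,Y'$ that agree on $\Gamma$ with $X$ and $X^{p_1-p_2}$ respectively. Taylor's formula for $x\mapsto x^{p_1/p_2}$ at $Y^{p_2}$ gives
$$(\zeta_l^2+\alpha^2)^{p/2}=Y^{p_1}+\tfrac{p_1}{p_2}\,Y'\,(\zeta_l^2+\alpha^2-Y^{p_2})+O\big(\operatorname{dist}(\zeta,\Gamma)^2\big).$$
Summing over $l$ and subtracting a constant gives $Q$. ∎

Fix $d_0\ge\max(q,\deg Z,\deg Q)$. We use $n$ cells, so the variable is
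$$u=(u_1,\dots,u_{gn})=(u_{[1]},\dots,u_{[n]}),\qquad u_{[j]}\in\mathbb R^g .$$
Put $u_0=1$. Let $T$ be the number of words of length at most $d_0$ on $g+1$ letters, and set
$$D=T+3,\qquad r=D+\sum_{l=1}^{gn}u_l^2 .$$

### B. Functions generated by trees of taps

Take an alphabet $J\subset\{0,\dots,gn\}$ and a depth $d'$. Let $\mathcal T$ be the tree of words on $J$ of length at most $d'$, with root $\varnothing$.

Let $G(u)$ be the symmetric matrix indexed by $\mathcal T$ with diagonal entries $r$, with entry $u_l$ between $w$ and its child $wl$, and with zeros elsewhere. Write $u^w$ for the product of the $u_l$ over the letters of $w$. With $r_J=\sum_{l\in J}u_l^2$, define
$$\Delta_{-1}=0,\qquad\Delta_0=1,\qquad\Delta_{i+1}=r\Delta_i-r_J\Delta_{i-1},\qquad\Delta=\Delta_{d'+1}.$$

**Lemma 2.** *(i) We have $G\succeq\frac12\mathrm{Id}$, $1\le\Delta\le r^{d'+1}$, and*
$$(G^{-1})_{\varnothing w}=(-1)^{|w|}u^w\Delta_{d'-|w|}/\Delta .\tag{2}$$

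*(ii) Let $\Phi$ be a linear combination of the functions $u_lu_{l'}(G^{-1})_{ww'}$, $0\le l,l'\le gn$, whose coefficients have absolute sum at most $1/2$. Then there are $(gn+1)|\mathcal T|$ affine maps $u\mapsto\ell_i(u)\in\mathbb R^{\mathcal T}$ such that*
$$\sum_i\ell_i^\top G^{-1}\ell_i=|\mathcal T|-\Phi,\qquad \|G^{-1}\ell_i\|\le2|\mathcal T|^{1/2}.$$

*Proof.* Let $\Xi(u)$ have columns indexed by the pairs $(l,w)$, $0\le l\le gn$, $w\in\mathcal T$. Column $(l,w)$ is $u_l$ times the basis vector of $w$.

Let $S_0$ be the constant symmetric matrix with diagonal entry $D$ at $(0,w)$, diagonal entry $1$ at $(l,w)$ for $l\ge1$, and entry $1$ between $(l,w)$ and $(0,wl)$ for every edge of the tree. Then $G=\Xi S_0\Xi^\top$.

Each index occurs at most once in each of the two roles $(l,w)$ and $(0,wl)$. Using $2|xx'|\le x^2/2+2x'^2$ and $D\ge3$, we get $S_0\succeq\frac12\mathrm{Id}$. Since $\Xi\Xi^\top\succeq\mathrm{Id}$, also $G\succeq\frac12\mathrm{Id}$.

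As $r-r_J\ge2$, induction gives $\Delta_i\le\Delta_{i+1}\le r\Delta_i$. Apply $G$ to the vector with entries $(-1)^{|w|}u^w\Delta_{d'-|w|}$. At $w\neq\varnothing$, with $i=d'-|w|$, the result is
$$(-1)^{|w|}u^w\,(r\Delta_i-\Delta_{i+1}-r_J\Delta_{i-1})=0 .$$
At the root it is $\Delta$. This proves (i).

For (ii), write $\Phi=\operatorname{tr}(G^{-1}\Xi S_1\Xi^\top)$ with $S_1$ constant, symmetric and of norm at most $1/2$. Then $0\preceq S_0-S_1\preceq2S_0$. Let the $\ell_i$ be the columns of $\Xi(S_0-S_1)^{1/2}$. The identity follows from $\operatorname{tr}(G^{-1}\Xi S_0\Xi^\top)=|\mathcal T|$. Moreover, $\|G^{-1}\ell_i\|^2\le2\,\ell_i^\top G^{-1}\ell_i\le4|\mathcal T|$. ∎

Each cell $j$ receives two kinds of tree.

- The **bush** has depth $d_0$, and its alphabet consists of $0$ and the indices of cell $j$. Write $\Delta^{\rm b}_j$ for its $\Delta$. By (2) at the leaves, the span of the functions in Lemma 2(ii) contains $P(u_{[j]})/\Delta_j^{\rm b}$ for every polynomial $P$ of degree at most $d_0$. Up to sign, the coefficients needed are those of $P$.
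- The **path** has depth $2d$, and its only letter is the first index $l_j$ of cell $j$. Write $\Delta^{\rm p}_j$ for its $\Delta$. For $0\le i\le2d$, the function $r^{-2d}u_{l_j}^i\Delta_{2d-i}$ is a polynomial in $u_{l_j}/r$ of degree at most $2d$, with lowest term $(u_{l_j}/r)^i$. By (2), the span thus contains $r^{2d}P(u)P'(u_{l_j}/r)/\Delta_j^{\rm p}$ whenever $\deg P\le2$ and $\deg P'\le2d$.

We form a list of *blocks*. It contains $gn$ single vertices and, for each $j$, $2(gn+1)T$ copies of the bush and $2(gn+1)(2d+1)$ copies of the path. There are at most $Cn^2d$ blocks, with $m\le Cn^2d^2$ vertices in total.

From now on, $G(u)$ is the $m\times m$ block diagonal matrix of this list. A single vertex contributes the entry $r$.

### C. Embedding in one convolution

**Lemma 3.** *Let $R\ge1$, $L\ge Cn^3d^2$ and $N\ge CRL$. There is a face $\mathcal F$ of $\mathcal C$ on which $\pi$ is supported on $m$ taps, $RD$ samples of $s$ are fixed at $1$, $Rgn$ samples $u^1,\dots,u^R\in[0,1]^{gn}$ vary, and all other samples are fixed at $0$. The first and last $W$ samples are among these zeros.*

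*For every affine map $\ell:\mathbb R^{gn}\to\mathbb R^m$ and every $\hat z$ in the relative interior of $\mathcal F$, there is $y$ such that:*

*(i) on $\mathcal F$, up to an additive constant,*
$$\rho=\sum_{i=1}^R\Big(\tfrac12\pi^\top G(u^i)\pi-\ell(u^i)^\top\pi\Big);$$

*(ii) at $\hat z$, the partial derivatives of $f$ are negative for the samples fixed at $1$ and positive for those fixed at $0$. The derivative for each of the other $L-m$ taps exceeds those for all $m$ taps.*

*Proof.* **Positions.** Let $U=d_0gn$, $b_i=5^iU$ for $1\le i\le T$, and $b_*=40\,d\,b_T$. The spike pattern is
$$\mathcal B=\{0,1,\dots,gn\}\cup\{b_1,\dots,b_T\}\cup\{-b_*,b_*\}.$$
Position $l\in\{1,\dots,gn\}$ carries $u_l$. The other $D$ positions carry $1$, and we call them *pinned*.

Place the roots of the blocks at $0,5b_*,10b_*,\dots$, with single vertices first and last. Number the edges of each bush by $1,\dots,T-1$, and give every path edge the number $T$. If $w$ is at position $a(w)$ and the edge from $w$ to $wl$ has number $i$, put
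$$a(wl)=a(w)+b_i-l .$$
Each block lies within $b_*/20$ to the right of its root. Let $\mathcal A$ be the set of all these tap positions.

**Coincidences.** We claim that, for distinct vertices $w,w'$ and $b,b'\in\mathcal B$, the equality $a(w)+b=a(w')+b'$ occurs only in the designed form
$$a(wl)+l=a(w)+b_i .$$
Different blocks are more than $2b_*$ apart, so $w$ and $w'$ lie in one block. If $b\ne b'$, neither is $\pm b_*$, since otherwise $|b-b'|>b_*/20$. Hence $|b-b'|\le b_T$, which excludes nonadjacent vertices of a path.

In the remaining cases, $a(w')-a(w)$ is a signed sum of the distinct $b_i$ along the edges joining $w$ to $w'$, plus a remainder of size at most $2U$. Also, $b-b'$ is a sum of at most two terms $\pm b_i$, with opposite signs if there are two, plus a remainder of size at most $U$.

The $b_i$ are multiples of $5U$, and different signed sums of distinct powers of $5$ have different values. So the signed sums coincide, and so do the remainders. One edge gives the designed coincidence. Two edges with opposite signs would make $w$ and $w'$ siblings, and would force a zero remainder. But the remainder for siblings is a difference of two distinct letters. The claim follows.

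Consequently, $\|\pi*s\|^2=\pi^\top G(u)\pi$ for one copy of the pattern. The outputs $a+l$, with $a\in\mathcal A$ and $1\le l\le gn$, are pairwise distinct. Each output $a+b_*$ has only one representation in $\mathcal A+\mathcal B$.

**Filter and repetition.** Multiply all positions by a fixed integer larger than the diameter of the support of $h$, and keep the same names. Since $L\ge Cn^3d^2$, we have $\mathcal A,\mathcal B\subset[-W,W]$.

Put $u^i$ on the translate $\mathcal B_i=\mathcal B+10iW$, for $1\le i\le R$, and take $N\ge10(R+1)W$. This defines $\mathcal F$. Let $\mathcal O_i=\mathcal A+\mathcal B_i$ and $\mathcal O=\bigcup_i\mathcal O_i$.

The points of $\mathcal O$ are far from the ends and are spaced by more than the diameter of the filter. Hence $\|H(\pi*s)\|=\|\pi*s\|$ on $\mathcal F$. Since $H$ is invertible, we may choose $\tilde y=H^\top Hy$ freely, and
$$\rho=\tfrac12\|H(\pi*s)\|^2-\langle\tilde y,\pi*s\rangle+\text{const}.$$
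In each translate, let $\tilde y$ at $a+l$ be the coefficient of $u_l$ in $\ell_a$. Use the outputs $a+b_*$ to obtain the right constant terms, and put zero on the rest of $\mathcal O$. This gives (i).

**Pinned samples.** In each translate, add $\sigma>0$ to $\tilde y$ at the outputs $0+b$ with $b$ pinned. Add $D\sigma$ at the outputs $a+b_*$ with $a\ne0$. Tap $0$ is a single vertex, so its outputs are not shared. Every $\ell_a$ therefore increases by $D\sigma$, which changes $\rho$ on $\mathcal F$ by a constant. Each derivative with respect to a pinned sample decreases by at least $\sigma\hat\pi_0$. We take $\sigma$ large enough to make all of them negative.

**Zero samples and unused taps.** Set $\tilde y=-\sigma'$ outside $\mathcal O$. This affects neither (i) nor the derivatives at $\hat z$ for the taps in $\mathcal A$ and the samples in the $\mathcal B_i$. It suffices to show that every other derivative tends to $+\infty$ with $\sigma'$. This amounts to finding, for each remaining sample or tap, an associated output in $\{1,\dots,N\}\setminus\mathcal O$.

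Let $b$ be a sample position outside $\bigcup_i\mathcal B_i$. If $b\notin\mathcal O$, use tap $0$. If $b\in\mathcal O_i$, then $\mathcal A+b$ lies in $\{1,\dots,N\}$ and meets no other $\mathcal O_{i'}$. If $\mathcal A+b\subset\mathcal O_i$, the first and last taps force $\min\mathcal B_i\le b\le\max\mathcal B_i$. In that range $\mathcal O_i$ equals $\mathcal B_i$, a contradiction.

Now let $|a|\le W$ with $a+\mathcal B_1\subset\mathcal O$. Then $a+\mathcal B\subset\mathcal A+\mathcal B$. The outputs of different blocks are more than $2b_*$ apart, so $a-b_*$ and $a+b_*$ are outputs of one block, with root position $a_0$ say. The first gives $a\ge a_0$. The only outputs of that block at or beyond $a_0+b_*$ are its taps shifted by $b_*$. Hence $a\in\mathcal A$. This proves (ii). ∎

### D. The flat valley

**Lemma 4.** *Under the assumptions of Theorem 1, there are $y$ and a point $\hat z$ in the relative interior of $\mathcal F$ such that Lemma 3(ii) holds and, near $\hat z$ on $\mathcal F$,*
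$$\Omega-\Omega(\hat z)\asymp\|\xi\|^2+t^\nu .\tag{3}$$
*Here $(t,\xi)$ are analytic coordinates on $\mathcal F$ centered at $\hat z$, and $t=R^{-1}\sum_iu^i_1-e_1$.*

*Proof.* Let $\hat u=(e,\dots,e)$ and $\hat r=r(\hat u)$. The signal $\hat s$ is given by $u^i=\hat u$ for all $i$. Set
$$x_j=u_{l_j}-e_1,\qquad x_{n+1}=0,\qquad\chi_j=x_{j+1}-(\hat r\,u_{l_j}/r-e_1)^d .$$
By (1), the quantities $r$, $\sum_{l\ge1}u_l$ and $\Delta^{\rm b}_j$ are constant on $\Gamma^n$. The value $\hat\Delta$ of the last one does not depend on $j$.

**Step 1: parameters.** By the intermediate value theorem, there is $\kappa\in\,]0,1/m[$ such that
$$\gamma\sum_{l\ge1}\hat u_l=1-m\kappa,\qquad\text{where }\mu=\kappa(2-m\kappa),\quad\gamma=\sqrt{\mu/D}.\tag{4}$$
Either $m\kappa\ge1/2$, or (4) gives $2\kappa\ge\mu\ge D/(2gn)^2$. In both cases $\kappa\ge(nd)^{-C}$. Put $\theta=\kappa/(4\sqrt m)$.

Define the polynomial
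$$\tilde Q(\zeta)=\frac{R}{pA(\hat s)}\,Q(\zeta)-\frac{R}{qB(\hat s)}\sum_l(\zeta_l^q-e_l^q).$$
It vanishes on $\Gamma$. Its coefficients are bounded by $C$, because $A(\hat s)\ge R\varphi(1)$ and $B(\hat s)\ge R$.

Choose $\varepsilon_0\ge1/C$ so that the coefficients of $\varepsilon_0(Z-x\tilde Q)$ have absolute sum at most $1/2$ for all $x\in[0,1]$. Put $\varepsilon_1=\theta^2\varepsilon_0/\hat\Delta$, so that $\varepsilon_1\ge(nd)^{-C}$. If the constant in the definition of $R$ is large enough, then $\lambda/R\le\varepsilon_1$. For a sufficiently small $\varepsilon_2>0$, Lemma 2(ii) then applies to both
$$\Phi_j^{\rm b}=\frac{\varepsilon_0}{\Delta_j^{\rm b}}\Big(Z-\frac{\lambda}{R\varepsilon_1}\tilde Q\Big)(u_{[j]})\qquad\text{and}\qquad\Phi_j^{\rm p}=\varepsilon_2\,\frac{r^{2d}\chi_j^2}{\Delta_j^{\rm p}} .$$

**Step 2: eliminating the kernel.** Write $\pi=\kappa\mathbf 1+v$ on the $m$ taps, so that $\mathbf 1^\top v=1-m\kappa$. Since $G-r\,\mathrm{Id}$ is affine in $u$,
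$$\tfrac12\pi^\top G\pi=\tfrac12v^\top Gv+\tfrac12\mu r+(\text{a function affine in }u\text{ and affine in }\pi).$$
On the simplex, the last term can be absorbed in the linear term of Lemma 3(i). So, for any affine $\ell$, we can obtain $\rho=\sum_i\rho_0(u^i,\pi)+\text{const}$ with
$$\rho_0(u,\pi)=\tfrac12v^\top G(u)v-\ell(u)^\top v+\tfrac12\mu r .$$

On the $l$-th single vertex, take $\ell(u)=\gamma\hat r u_l$. For each map $\ell_i$ that Lemma 2(ii) provides for $\Phi_j^{\rm b}$ or $\Phi_j^{\rm p}$, use two copies of the corresponding tree. Take $\ell=\theta\ell_i$ on one copy and $\ell=-\theta\ell_i$ on the other.

Let $v(u)$ minimize $\rho_0$ on the hyperplane $\mathbf 1^\top v=1-m\kappa$. It is analytic in $u$, and the minimum equals
$$\tfrac12\mu r-\tfrac12\ell^\top G^{-1}\ell+\frac{(1-m\kappa-\mathbf 1^\top G^{-1}\ell)^2}{2\,\mathbf 1^\top G^{-1}\mathbf 1}.$$
The single vertices contribute $-\gamma^2\hat r^2(r-D)/(2r)$ to the middle term. Together with $\mu r/2$, this is $\mu(r-\hat r)^2/(2r)$ plus a constant, because $\gamma^2D=\mu$. The paired trees cancel in $\mathbf 1^\top G^{-1}\ell$. Hence, up to a constant,
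$$\rho_0=\tfrac12\|v-v(u)\|_G^2+\Upsilon(u)+\theta^2\sum_j(\Phi_j^{\rm b}+\Phi_j^{\rm p}),\tag{5}$$
$$\Upsilon(u)=\frac{\mu(r-\hat r)^2}{2r}+\frac{\big(1-m\kappa-\gamma\hat r\sum_{l\ge1}u_l/r\big)^2}{2\,\mathbf 1^\top G^{-1}\mathbf 1}.$$
By (4), $0\le\Upsilon\lesssim\operatorname{dist}(u,\Gamma^n)^2$.

At $\hat u$, the unconstrained minimizer $G^{-1}\ell$ already lies on the hyperplane. Its entries are positive on the single vertices. On the trees, they have size at most $2\theta\sqrt m=\kappa/2$. So $\hat\pi=\kappa\mathbf 1+v(\hat u)$ is positive on all $m$ taps. This defines $\hat z$, and Lemma 3 provides $y$.

**Step 3: cancelling the penalty.** Let
$$\bar u=\frac1R\sum_iu^i,\qquad V=\frac1R\sum_i\|u^i-\bar u\|^2,\qquad\varrho=\operatorname{dist}(\bar u,\Gamma^n).$$
The function $\rho_0-\frac12\|u\|^2\|\pi\|^2$ is affine in $u$. Therefore
$$\frac1R\sum_i\rho_0(u^i,\pi)=\rho_0(\bar u,\pi)+\tfrac12\|\pi\|^2V .\tag{6}$$

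In this step, the constants in $O(\cdot)$ are bounded by $C$, although the neighborhood of $\hat z$ may depend on the instance. Expanding around $\bar u$ and using Lemma 1 gives
$$\frac{A(s)-A(\hat s)}R=\sum_jQ(\bar u_{[j]})+O(\varrho^2+V).$$
The sum on the right is $O(\sqrt n\,\varrho)$. The same estimates hold for $B$, with $\sum_l(\zeta_l^q-e_l^q)$ in place of $Q$. Expanding the two logarithms yields
$$\Psi(s)-\Psi(\hat s)=\sum_j\tilde Q(\bar u_{[j]})+O\big(n(\varrho^2+V)\big).\tag{7}$$

By the choice of $\Phi_j^{\rm b}$,
$$\theta^2\Phi_j^{\rm b}+\frac\lambda R\tilde Q=\frac{\hat\Delta}{\Delta_j^{\rm b}}\,\varepsilon_1Z+\frac\lambda R\Big(1-\frac{\hat\Delta}{\Delta_j^{\rm b}}\Big)\tilde Q .$$
At $\bar u$, we have $\tilde Q=O(\varrho)$. We also have $|1-\hat\Delta/\Delta_j^{\rm b}|\le(nd)^C\varrho$, since $\Delta_j^{\rm b}\ge1$ is a fixed polynomial in $(r,r_J)$ that is constant on $\Gamma^n$. Combining this with (5)–(7),
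$$\begin{aligned}\frac{\Omega-\Omega(\hat z)}R={}&\tfrac12\|v-v(\bar u)\|_G^2+\tfrac12\|\pi\|^2V+\Upsilon(\bar u)+\sum_j\frac{\hat\Delta}{\Delta_j^{\rm b}}\,\varepsilon_1Z(\bar u_{[j]})\\&+\theta^2\sum_j\Phi_j^{\rm p}(\bar u)+O\Big(\frac\lambda R(nd)^C(\varrho^2+V)\Big).\end{aligned}$$
All the explicit terms are nonnegative. Since $\|\pi\|^2\ge1/m$, the second and fourth together are at least $(nd)^{-C}(\varrho^2+V)$. They absorb the error term when the constant in the definition of $R$ is large enough. Thus
$$\Omega-\Omega(\hat z)\asymp\|v-v(\bar u)\|^2+V+\varrho^2+\sum_j\chi_j(\bar u)^2 .$$

**Step 4: coordinates.** From now on, evaluate $x_j$ and $\chi_j$ at $\bar u$. Since $r-\hat r=O(\varrho)$, we have $\chi_j=x_{j+1}-x_j^d+O(\varrho)$.

Take $t=x_1$. Let $\xi$ collect:

- linear coordinates for $v-v(\bar u)$;
- linear coordinates for the deviations $u^i-\bar u$;
- the deviations of each $\bar u_{[j]}$ from $\Gamma$, viewed as a graph over its first coordinate;
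- the quantities $x_{j+1}-x_j^d$ for $j<n$.

These form an analytic coordinate system. Now $\chi_j=O(\|\xi\|)$ for $j<n$, and $\chi_n=-t^{d^n}+O(\|\xi\|)$. The right side of the last display is also at least a constant times $\|\xi\|^2$. This gives (3). ∎

The point $\hat z$ has exactly $Rgn$ free samples and $R(gn+D)$ nonzero samples. Its signal is nonzero and vanishes on the first and last $W$ samples. So the convolution with $\hat s$ is not truncated, and $\hat z$ determines its kernel.

### E. Dynamics in the valley

By (3), the Hessian of $\Omega$ in $\xi$ is positive definite at $\hat z$. Let $\xi^*(t)$ be the analytic local minimizer at fixed $t$, and let $\psi(t)$ be the corresponding value of $\Omega-\Omega(\hat z)$. Then $\psi$ is analytic and $\psi\asymp t^\nu$, so $|\psi'|\asymp|t|^{\nu-1}$.

The coordinate $t$ is an affine, $1$-Lipschitz function of $s$, defined on all of $\mathcal C$. Put
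$$\mathcal E(z)=\Omega(z)-\Omega(\hat z)-\psi(t(z)).$$
We claim that, near $\hat z$ in $\mathcal C$,
$$0\le\mathcal E\lesssim|\partial\Omega|^2,\qquad|t|^{\nu-1}\lesssim|\partial\Omega| .\tag{8}$$

On $\mathcal F$, we have $\mathcal E\asymp\|\xi-\xi^*\|^2$ and $\|\nabla_\xi\Omega\|\asymp\|\xi-\xi^*\|$. Also $\partial_t\Omega=\psi'(t)+O(\|\xi-\xi^*\|)$. These estimates give (8) on $\mathcal F$.

For $z\notin\mathcal F$, define $z'\in\mathcal F$ by resetting the fixed samples and moving the mass of the unused taps to tap $0$. Then $t(z')=t(z)$. By Lemma 3(ii), there is $c>0$ such that $\langle\nabla f(z''),z-z'\rangle\ge c\|z-z'\|$ for all $z''$ near $\hat z$. Hence $\mathcal E(z)>\mathcal E(z')\ge0$. Every normal vector to $\mathcal C$ at $z$ has a nonnegative inner product with $z-z'$, so $|\partial\Omega|(z)\ge c$. This proves (8).

It follows that $\hat z$ is a strict local minimizer and an isolated critical point. By (D3), an iterate near $\hat z$ has its successor near $\hat z$. By (D1) and strict minimality, a run started close enough therefore stays in any prescribed neighborhood of $\hat z$, and $\delta_k\to0$. By (D2), it converges to $\hat z$.

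Moreover, (8) gives $(\Omega-\Omega(\hat z))^{1-1/\nu}\lesssim|\partial\Omega|$. The rate principle yields
$$\|z_k-\hat z\|=O(k^{-1/(\nu-2)}).$$

For the reverse bound, write $t_k=t(z_k)$ and $\mathcal E_k=\mathcal E(z_k)$. Suppose that
$$t_k\ne0,\qquad\mathcal E_k\le\Theta\,t_k^{2\nu-2},\tag{9}$$
where $\Theta$ is chosen below. We work in a neighborhood where $\Theta|t|^{\nu-2}\le1$.

By (D1), $\mu_1\delta_k^2\le\mathcal E_k+\psi(t_k)=O(t_k^\nu)$. Since $\nu\ge4$, this gives $\delta_k=O(t_k^2)$, and so $t_{k+1}/t_k=1+O(|t_k|)$. Consequently,
$$|\psi(t_{k+1})-\psi(t_k)|=O(|t_k|^{\nu-1}\delta_k).$$
Using (D1) again, with Young's inequality, we obtain
$$\mathcal E_{k+1}+\tfrac12\mu_1\delta_k^2\le(\Theta+\mu_3)\,t_k^{2\nu-2},\tag{10}$$
where $\mu_3>0$ does not depend on $\Theta$. By (D2) and (8), $\frac12\mu_1\delta_k^2\ge\mu_4\mathcal E_{k+1}$ for some $\mu_4>0$, also independent of $\Theta$.

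Take $\Theta=2\mu_3/\mu_4$, so that $(\Theta+\mu_3)/(1+\mu_4)<\Theta$. In a small enough neighborhood, $t_{k+1}/t_k$ is so close to $1$ that (9) holds at step $k+1$. Thus (9) propagates along the run.

Now (10) gives $\delta_k=O(|t_k|^{\nu-1})$. Therefore $|t_{k+1}|^{2-\nu}\le|t_k|^{2-\nu}+O(1)$, and summation yields
$$\|s_k-\hat s\|\ge|t_k|\gtrsim k^{-1/(\nu-2)} .$$

Finally, the points of $\mathcal C$ near $\hat z$ with $\mathcal E<\Theta t^{2\nu-2}$ form a relatively open set. It is nonempty, since it contains the points $(t,\xi^*(t))$ for small $t\neq0$. This proves Theorem 1. ∎

## S-III. Proofs of Theorem 2 and the Corollary

The next lemma adapts the talweg argument of D'Acunto and Kurdyka [12]. It only requires the derivatives to be algebraic, so it tolerates the logarithms in $\Psi$.

**Lemma 5.** *Let $F$ and $X$ be real analytic near $\hat x\in\mathbb R^{m_1}$, with values in $\mathbb R$ and $\mathbb R^{m_2}$. Assume that $(x,X(x))$ solves $m_2$ polynomial equations whose Jacobian in $X$ is invertible. Assume also that the entries of $\nabla F$ and $\nabla^2F$ are polynomials in $(x,X(x))$. Let $\delta\ge1$ bound all these degrees, and put $E=(3\delta+3)^{m_1+m_2+1}$. Then, near $\hat x$,*
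$$|F-F(\hat x)|^{E/(E+1)}\lesssim\|\nabla F\| .$$

*Proof.* Assume $\hat x=0$ and $F(0)=0$. By the classical Łojasiewicz inequality, there is a closed ball $\|x\|\le\varrho$ in which $F$ vanishes at all its critical points. Inside the ball, put
$$P(x)=\frac{\|\nabla F(x)\|^2}{\varrho^2-\|x\|^2}.$$
By Sard's theorem, the map $(x,\mu)\mapsto\mu\nabla F(x)-\nabla\log P(x)$, defined where $\nabla F\ne0$, has a regular value $\omega$.

On each nonzero level set of $F$ that meets the open ball, the function $e^{\langle\omega,x\rangle}P(x)$ attains its minimum. A minimizer satisfies the Lagrange condition $\mu\nabla F-\nabla\log P=\omega$ for some $\mu$.

Clear denominators and add the equations for $X$. We obtain $m_1+m_2$ polynomial equations of degree at most $3\delta+3$ in the $m_1+m_2+1$ unknowns $(x,X,\mu)$. Their Jacobian has full rank at every minimizer. So the minimizers lie on one-dimensional components of the complex solution set. By Bézout's inequality, after dropping $\mu$, they lie on a complex algebraic curve of degree at most $(3\delta+3)^{m_1+m_2}$, or in a finite set.

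Suppose the lemma fails. Then there are $x_i\to0$ with $F(x_i)\ne0$ and
$$\|\nabla F(x_i)\|\,/\,|F(x_i)|^{E/(E+1)}\to0 .$$
Replace each $x_i$ by a minimizer on its level set. The ratio still tends to zero, because the weight $e^{\langle\omega,x\rangle}/(\varrho^2-\|x\|^2)$ is bounded below on the ball and bounded above near $0$.

A subsequence converges to a point $x^*$ of the closed ball, with $F(x^*)=0$. After a further extraction, it lies on one local branch of the curve at $(x^*,X(x^*))$. Parametrize that branch injectively and holomorphically by $\tau$, with $\tau=0$ at the limit. By the implicit function theorem, the branch lies on the complexified graph of $X$.

The vector $\nabla F(x(\tau))$ is not identically zero. By Bézout's theorem, it vanishes at $\tau=0$ to some order $j\le\delta(3\delta+3)^{m_1+m_2}\le E$. Integrating along the branch gives $F(x(\tau))=O(|\tau|^{j+1})$. Hence
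$$|F|^{E/(E+1)}\lesssim|\tau|^j\lesssim\|\nabla F\|$$
along the branch, a contradiction. ∎

**Proof of Theorem 2.** The limit $\hat z$ is critical by (D2). Every $z\in\mathcal C$ near $\hat z$ lies in the relative interior of a face containing $\hat z$. There, $|\partial\Omega|(z)$ is at least the norm of the gradient of $f$ along the affine hull of that face. There are finitely many faces, so it suffices to prove the gradient inequality on each hull and then apply the rate principle. The function $f$ is analytic near $\hat z$ on each hull, since $q$ is an integer.

Use the auxiliary functions
$$X_i=(s_i^2+\alpha^2)^{-1/p_2},\qquad 1/A,\qquad 1/B .$$
They are defined by $X_i^{p_2}(s_i^2+\alpha^2)=1$ and the two reciprocal equations, whose Jacobian is triangular and invertible. We have
$$\varphi(s_i)+\alpha^p=(s_i^2+\alpha^2)X_i^{p_2-p_1},\qquad \frac{\partial X_i}{\partial s_i}=-\frac2{p_2}\,s_iX_i^{p_2+1}.$$
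So Lemma 5 applies with $\delta\le C$, $m_1\le N+L$ and $m_2=N+2$. This gives the first assertion.

Now suppose that $\hat z$ determines its kernel and has at most $K$ free samples. If a non-free sample leaves its bound at a point $z$ near $\hat z$, then $|\partial\Omega|(z)$ is bounded below and there is nothing to prove. So we only need the faces on which at most $K$ samples, denoted by $u$, vary. We may also assume that the gradient along the hull vanishes at $\hat z$, since otherwise the inequality is immediate.

On such a hull, $f$ is a strongly convex quadratic function of $\pi$ for $u$ near $\hat u$. This follows from injectivity and the invertibility of $H$. Let $\pi(u)$ be its minimizer, so that $\pi(\hat u)=\hat\pi$. By Cramer's rule, the minimum is
$$F(u)=P_1(u)/P_2(u)+\lambda\Psi(s),$$
where $P_1$ and $P_2$ are polynomials of degree at most $CL$, and $P_2(\hat u)\ne0$.

Apply Lemma 5 to $F$, with the auxiliary functions $X_i$ of the varying samples, together with $1/A$, $1/B$ and $1/P_2$. It gives $E\le(CL)^{2K+4}$, which is at most $L^{CK}$ after enlarging $C$. Finally,
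$$f=F(u)+O(\|\pi-\pi(u)\|^2),\qquad\|\nabla f\|\gtrsim\|\pi-\pi(u)\|+\|\nabla F(u)\| .$$
So $f$ satisfies the gradient inequality on the hull with the same exponent $E/(E+1)\ge1/2$. The rate principle, with $\nu=E+1$, concludes the proof. ∎

**Proof of the Corollary.** The left inequality is Theorem 2. For the right one, let $C_1\ge1$ be the constant of Theorem 1, and take
$$n=\lfloor K/C_1\rfloor,\qquad d=\big\lfloor(L/(C_1n^3))^{1/2}\big\rfloor,\qquad\lambda=M^2(nd)^{-C_1}.$$
Then $R=1$, and the limit has at most $K$ free samples. If $K\ge C$ and $L\ge CK^4$ with $C$ large, then $n\ge K/(2C_1)$ and $d\ge\max(2,L^{1/8})$. Therefore
$$\epsilon(K,L)\le\frac1{2d^n-2}\le d^{-n}\le L^{-K/(16C_1)} .\qquad∎$$
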